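# Heavy, Balanced Topics in 0-1 Data: Identifiability among Models of Any Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic model, or noisy-OR network, generates each row of a 0-1 table as a union of independent topics. Bingham, Mannila and Seppänen conjectured that these models, unlike mixtures of multivariate Bernoulli distributions, are identifiable when the topics are almost disjoint. We study the question when the competing model may have any number of arbitrary topics.

Take $k$ topics whose parameters are bounded away from degenerate values and whose weights are comparable and large enough. We show that every topic model with the same distribution has exactly $k$ topics that generate anything. These are the true topics if any two true topics differ, by however little, on $4k$ attributes. The topics may overlap completely. Under the same conditions, maximum likelihood over all topic models, with no penalty on their size, estimates the parameters from $N$ rows at rate $N^{-1/2}$.

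When the attribute probabilities are inverse polynomially small, weight polynomial in $k$ suffices. When they are constant, exponential weight can be necessary.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Multivariate statistics; H.2.8 [Database Management]: Database Applications—*Data mining*

**General Terms:** Theory

## 1. INTRODUCTION

Collections of documents, purchases and symptoms are often stored as tables of zeros and ones. A common way to summarize such a table is to list its *topics*: hidden causes that occur independently, each switching on some of its attributes at random. The summary is useful to the extent that the data determine it. If ten topics explain the data and a hundred quite different ones explain them equally well, there is little reason to interpret either list.

For mixtures of multivariate Bernoulli distributions such ambiguity is the rule. A component that is not deterministic can be split in two without changing the distribution, so the class is not identifiable [10]. Bingham, Mannila and Seppänen [3] noted that a topic model is close to such a mixture, but treats 0 and 1 differently. They conjectured that this makes topic models essentially identifiable, at least when the topics are almost disjoint.

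Later work has given identifiability theorems and learning algorithms for several classes of topic models. These results fix the number of topics or assume a special structure, and they compare the true model only with others of the same kind. With the number of components fixed, however, even Bernoulli mixtures are generically identifiable given enough attributes [1]. We therefore ask whether a topic model is determined by its distribution among *all* topic models.

Counting parameters suggests that it is not. A competitor can use more topics than there are possible rows, and so have far more parameters than there are equations. We show that the answer is nevertheless yes when the topics are heavy. The reason is the asymmetry noted in [3]: a topic can add ones to a row, but it cannot remove them.

The result is as follows. Let $L$ bound the number $k$ of topics, the ratios of their weights, and the size of the parameters on a logarithmic scale. Let the attribute probabilities be at most about $\gamma$, and let all weights be at least
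$$L^c\exp(L^c\gamma),$$
where $c$ is an absolute constant. Then any topic model whose distribution is at a small distance $d$ from the true one consists of $k$ main topics and a remainder that generates something with probability $O(d)$ (Theorem 1). If any two true topics differ on $4k$ attributes, the parameters of the main topics are within $O(d)$ of the true ones (Theorem 2). The implied constants depend on the true model, but not on the competitor or its size.

For sparse data the required weight is thus polynomial. The exponential factor cannot be removed, as weight of order $\gamma e^{k\gamma}$ can be too little (Theorem 3). When the number of topics is free, disjointness is neither necessary nor sufficient for identifiability. We give no efficient algorithm, and we have not tried to make $c$ small.

Section 2 defines the models and our assumptions, and Section 3 develops three tools for comparing models. The identifiability results are proved in Section 4. Section 5 gives examples where identifiability fails. We review earlier work in Section 6 and conclude in Section 7.

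## 2. TOPIC MODELS

We use the basic model and the vocabulary of [3], and regard a row, or *document*, as the set of attributes that have value 1.

Let $U$ be a finite set of attributes. A *topic model* $\mathcal T=(\bar s,q)$ has finitely many topics. Topic $i$ generates a random set $Y_i\subseteq U$ as follows. With probability $1-s_i$ the topic is off and $Y_i$ is empty. Otherwise each $A\in U$ is put into $Y_i$ independently with probability $q(i,A)$. The sets $Y_i$ are independent, and the document $X$ is their union. The *activity* of a group of topics is the probability that the union of their sets is nonempty.

The *weight* of topic $i$ is $w(i)=\sum_A q(i,A)$. The model is *$\varepsilon$-separable* if there are disjoint sets $U_i$ with $\sum_{A\notin U_i}q(i,A)\le\varepsilon w(i)$ for all $i$.

It is convenient to use the *odds* $\rho_i=s_i/(1-s_i)$ and the *intensities* $v(i,A)=-\ln(1-q(i,A))$. For $S\subseteq U$ put
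$$v(i,S)=\sum_{A\in S}v(i,A),\qquad y_i(S)=\rho_ie^{-v(i,S)}.$$
If all $q(i,A)\le 1/2$, then $w(i)\le v(i,U)\le 2w(i)$. When all $s_i<1$, the probability that no attribute of $S$ occurs is
$$p_0(S)=\prod_i\frac{1+y_i(S)}{1+y_i(\emptyset)}.\tag{1}$$

Three operations turn a topic model into another one with the same list of topics.

- We may *drop* attributes.
- We may *merge* a block of attributes into one, which has value 1 if any of them does. The intensities then add up.
- We may *condition* on $X\cap S=\emptyset$ and drop $S$. The odds become $y_i(S)$, and the remaining intensities do not change.

Our assumption on the true model is the following. Let $L\ge2$ be an integer and let $\gamma,W>0$. A model with $k$ topics is *$(L,\gamma,W)$-balanced* if

1. $1\le k\le L$, and $e^{-L}\le\rho_i\le e^L$ and $v(i,A)\le L$ for all $i$ and $A$;
2. there is a set $V\subseteq U$ such that, for every $i$, we have $v(i,A)\le\gamma$ for all $A\in V$ and $W\le v(i,V)\le LW$.

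The definition does not restrict overlap, and it allows frequent attributes outside $V$.

We compare the true model $\mathcal T$ with a *rival* $\mathcal T'$, which is any topic model over $U$. The rival may have any finite number of topics, and its probabilities may equal 0 or 1. We index true topics by $i$, rival topics by $j$, and topics of either kind by $t$. The two document distributions are $P$ and $P'$, and
$$d=\sum_{T\subseteq U}|P(T)-P'(T)|.$$
The constant in $O(d)$, and the meaning of "$d$ is small enough", may depend on $\mathcal T$ and on the parameters in the hypotheses. They never depend on the rival.

## 3. TOOLS FOR COMPARING MODELS

We work with signed measures $\nu$ on the subsets of the attribute set, with the norm $\|\nu\|=\sum_T|\nu(T)|$. Define
$$(\mu*\nu)(T)=\sum_{T_1\cup T_2=T}\mu(T_1)\nu(T_2),\qquad \hat\nu(S)=\sum_{T\cap S=\emptyset}\nu(T).$$
The product $*$ is commutative and associative, and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$. Its unit $\mathbf 1$ is the point mass at $\emptyset$. The map $\nu\mapsto\hat\nu$ is injective and turns $*$ into pointwise multiplication. Products, powers and power series of measures always refer to $*$.

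Under a *product distribution* the attributes occur independently, and we describe such a distribution by its intensities. The $*$-product of product distributions is again one, with the intensities added. Let $\pi_t$ be the distribution of $Y_t$ given that topic $t$ is on. The document distribution is then $\prod_t((1-s_t)\mathbf 1+s_t\pi_t)$.

The first lemma lets us replace uneven attributes by blocks that look alike.

**LEMMA 1.** *Suppose that $K$ topics have intensities at most $\gamma$ on a set $V$. For each $n\ge1$ there is a partition of $V$ into blocks $V_1,\dots,V_n$ such that $|v(t,V_b)-v(t,V)/n|\le3K\gamma$ for all $t$ and $b$.*

PROOF. The Steinitz lemma [9] states that vectors of norm at most $\gamma$ in a $K$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $K\gamma$. Apply it in the maximum norm to the vectors $(v(t,A))_t$, $A\in V$, after subtracting their mean. Cut the ordering into $n$ intervals whose lengths are within 1 of $|V|/n$. The error on each interval is at most $2K\gamma+\gamma$. □

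Two topics may be arbitrarily close, so sums of their distributions may cancel almost completely. We need to control what is left relative to its own size. A *hybrid* of product distributions $\pi_1,\dots,\pi_K$ is a product distribution in which every attribute, with fewer than $K$ exceptions, has the intensity that it has in one of the $\pi_t$. The *cost* of a linear combination is the sum of the absolute values of its coefficients.

**LEMMA 2.** *Let $\nu=\sum_{t=1}^Kc_t\pi_t$, where the $\pi_t$ are product distributions on at most $n$ attributes and $n\ge1$. Then $\nu$ is a linear combination of hybrids of cost at most $(5n)^K\max_{|S|<K}|\hat\nu(S)|$.*

PROOF. For $K=1$ we have $c_1=\hat\nu(\emptyset)$. For $K>1$, order the attributes, and let $f_{tA}$ be the probability that $A$ is absent under $\pi_t$. Let $\Delta_A$ be the signed measure on the single attribute $A$ that gives mass $1$ to absence and $-1$ to presence. Changing $\pi_t$ into $\pi_K$ one attribute at a time gives
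$$\nu=\hat\nu(\emptyset)\pi_K+\sum_A\pi_K^{<A}\otimes\Delta_A\otimes\nu_A,\qquad \nu_A=\sum_{t<K}c_t(f_{tA}-f_{KA})\pi_t^{>A}.$$
Here the superscripts denote marginals on the attributes before and after $A$.

We have $\hat\nu_A(S)=\hat\nu(S\cup\{A\})-f_{KA}\hat\nu(S)$. So the maximum in the lemma at most doubles when we pass from $\nu$ and $K$ to $\nu_A$ and $K-1$. Apply induction to each $\nu_A$, and write $\Delta_A$ as a difference of two point masses. This adds one exceptional attribute, and the resulting factor is at most $1+4n(5n)^{K-1}\le(5n)^K$. □

The third lemma says that a few power sums control all the others. The second list in it can have any length.

**LEMMA 3.** *Let $0<\sigma\le1$, let $x_1,\dots,x_r\in[\sigma,1]$, and let $x'_1,x'_2,\dots$ be finitely many numbers in $[0,1]$. Put $p_m=\sum_ix_i^m-\sum_j(x'_j)^m$. Let $E\subseteq\{1,\dots,M\}$ have $2r+1$ elements, including $1$, and suppose that $|p_e|\le\delta$ for $e\in E$. Then for all $m\ge1$,*
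$$|p_m|\le(4r+1)(M+m)^{2(2r+1)^2}\sigma^{-4rM}\delta.$$

PROOF. If $r=0$, then $|p_m|\le|p_1|$. Let $r\ge1$. For a set $F=\{e_1<\dots<e_n\}$ of positive integers, consider the Schur polynomial
$$\chi_F(z_1,\dots,z_n)=\det(z_a^{e_b-1})\Big/\prod_{a<b}(z_b-z_a).$$
It is nonzero, has nonnegative integer coefficients, and has degree at most $ne_n$. Its value at $(1,\dots,1)$ is $\prod_{a<b}(e_b-e_a)/(b-a)\le e_n^{n^2}$; see [17].

Put $z=(x_1,x_1,\dots,x_r,x_r)$. For $|F|=2r+1$, expanding the determinant along its last row gives
$$x\prod_i(x-x_i)^2\,\chi_F(z,x)=\sum_{e\in F}\pm\chi_{F\setminus\{e\}}(z)\,x^e.$$
The left side vanishes at each $x_i$. Writing $a_j=x'_j\prod_i(x'_j-x_i)^2\ge0$, we obtain
$$\sum_ja_j\chi_F(z,x'_j)=\sum_{e\in F}\mp\chi_{F\setminus\{e\}}(z)\,p_e.\tag{2}$$
All Schur polynomials used below are at most $\Gamma=(M+m)^{(2r+1)^2}$.

First take $F=E$. Comparing the coefficients of $x^1$ in the expansion shows that, for $x\ge0$,
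$$\chi_E(z,x)\ge\chi_E(z,0)\ge\chi_{E\setminus\{1\}}(z)\ge\sigma^{2rM}.$$
Hence $\sum_ja_j\le(2r+1)\Gamma\sigma^{-2rM}\delta$.

For $m\notin E$, take $F=(E\setminus\{1\})\cup\{m\}$. Now (2) gives $\sigma^{2rM}|p_m|\le2r\Gamma\delta+\Gamma\sum_ja_j$, and the claim follows. □

## 4. IDENTIFIABILITY OF TOPIC MODELS

We first treat models with rare topics and similar attributes, and recover only the odds. We then apply this case to many conditional distributions of a general balanced model.

### 4.1 Rare topics and similar attributes

The intuition is as follows. A document is longest when all true topics are on. If a rival has surplus topics, they occasionally occur together with all of its main topics and make the document too long. The rival could try to compensate by adjusting its main topics. We show that the adjustment is of roughly the same size as the surplus, and that only an exponentially small fraction of it affects documents that are too long.

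**LEMMA 4.** *There is an absolute constant $c_1$ with the following property. Let $L\ge10^4$ be an integer, let $L^{-25}\le h\le3L^2$, and put $B=L\exp(L^{25}h)$. Let $\mathcal T$ have $1\le k\le L$ topics and $n\ge B^{c_1}$ attributes, with*
$$h\le v(i,A)\le5Lh,\qquad e^{-L^4}\le\rho_i\le e^{-L}.$$
*Call a rival topic $j$ principal if $s_j\ge e^{-L^4}/4$ and $v(j,A)\ge h/8$ for at least $\sqrt n$ attributes. If $d$ is small enough, the set $J$ of principal topics has exactly $k$ elements, their odds are at most $1/4$, and*
$$\sum_i\rho_i^m-\sum_{j\in J}\rho_j^m=O(d)\qquad(1\le m\le k).$$

PROOF. Put $\eta=\exp(-n^{1/2})$ and $\tau=\exp(-n^{1/4})$, and assume $d\le\eta$. We write $x\lesssim y$ if $x\le n^{L^{O(1)}}y$, with an absolute constant in the exponent. We take $c_1$ so large that every fixed power of $B$ arising below is less than $n^{0.01}$, and every factor hidden by $\lesssim$ is less than $\exp(n^{1/8})$.

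The *level* of a set $T$ in a set $R$ is
$$\ell_R(T)=-\ln(|R\setminus T|/|R|).$$
We omit $R$ when it is the whole current attribute set. If $R$ is the complement of $T_1$, then $\ell(T_1\cup T_2)=\ell(T_1)+\ell_R(T_2)$.

We repeatedly use the following concentration fact.

**(C)** Let $T$ have a product distribution, let $|R|\ge n/B^{20}$, and let $a\ge0$ and $a+h/8\le b\le L^{25}h$. If changing at most $L^6$ intensities makes all intensities on $R$ at least $b$, then $\Pr(\ell_R(T)\le a)\le\eta$. If such a change makes their average on $R$ at most $a$, then $\Pr(\ell_R(T)\ge b)\le\eta$.

Indeed, the expected fraction of $R$ missed by $T$ is at most $e^{-b}+L^6/|R|$ in the first case. By convexity it is at least $e^{-a}-L^6/|R|$ in the second. Since $e^{-a}-e^{-b}\ge h/(8B)$, Hoeffding's inequality gives (C).

*Step 1: the rival has few large topics.* Put $H=5L^2h$. Given any nonempty set of true topics that are on, $X$ has a product distribution with intensities in $[h,H]$. By (C), each of the events
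$$\{T\ne\emptyset,\ \ell_R(T)\le h/2\}\ \text{ for a fixed $R$ with }|R|\ge e^{-2H}n,\qquad\{\ell(T)\ge2H\}\tag{3}$$
has probability at most $\eta$ under $P$, and at most $2\eta$ under $P'$.

Let $Y$ be the union of the sets of some group of rival topics. The other rival topics generate nothing with probability at least $P'(\emptyset)\ge0.9$, independently of $Y$. So each event in (3) has probability at most $3\eta$ for $Y$.

There cannot be $21L^2$ disjoint groups of rival topics, each of activity at least $\tau$. To see this, reveal their sets one group at a time. As long as the level of the union is below $2H$, apply (3) with $R$ the set of attributes not yet covered. The next group raises the level by more than $h/2$ with probability at least $\tau-3\eta$. The level therefore reaches $2H$ with probability at least $(\tau/2)^{21L^2}>3\eta$, contradicting (3).

Call a rival topic *large* if its activity is at least $\tau$, and *small* otherwise. There are fewer than $21L^2$ large topics. The small ones can be collected greedily into groups of activity in $[\tau,2\tau)$, with a remainder of activity below $\tau$. Together they thus have activity at most $42L^2\tau$.

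*Step 2: making all attributes alike.* Suppose that a large topic $j$ has $v(j,A)>2H$ on a set $T$ of $r=\lceil n^{0.3}\rceil$ attributes. Comparing the probabilities that a document contains $T$ gives
$$\tau(1-e^{-2H})^r\le(1-e^{-H})^r+d\le2(1-e^{-H})^r.$$
Then $(1+e^{-H})^r\le2/\tau$, which is false. So after dropping at most $n^{0.4}$ attributes, we have a set $R$ on which all large topics have intensities at most $2H$. It satisfies $|R|\ge\max(n/2,e^{-2H}n)$.

Each large topic $j$ has average intensity at least $h/4$ on $R$. Suppose not, and condition on $Y_j\ne\emptyset$ and on the first element of $Y_j$ in a fixed order. Then $Y_j$ has a product distribution whose intensities, with one exception, are at most $v(j,\cdot)$. By (C), $\ell_R(Y_j)<h/2$ with conditional probability at least $1-\eta$. This gives $\tau(1-\eta)\le3\eta$, which is false. It follows also that $v(j,A)\ge h/8$ on at least $|R|/(80L^2)\ge\sqrt n$ attributes.

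The activity $s_j(1-e^{-v(j,U)})$ of a large topic is at most $0.1$, and $v(j,U)\ge1$. Hence $\rho_j\le1/4$.

There are $K\le L^3$ topics that are true or large. Apply Lemma 1 to them on $R$, with $\lfloor|R|/L^{18}\rfloor$ blocks, and merge each block. The error in the lemma is at most $30L^5h$. Put
$$\theta=L^{-12},\qquad u_0=L^{18}h/4.$$
Each of the $K$ topics now has a number $u_t\in[u_0,11L^{20}h]$ such that
$$e^{-\theta/10}u_t\le v(t,A)\le e^{\theta/10}u_t$$
for every new attribute $A$. In Steps 3–5 we use the new attributes. The two distributions are still within distance $d$, and no activity has increased.

*Step 3: taking logarithms.* The union of the small topics has a distribution proportional to $\mathbf 1+\zeta Q$, where $Q$ is a probability distribution on nonempty sets and $0\le\zeta\le43L^2\tau$. Thus
$$P=\kappa\prod_i(\mathbf 1+\rho_i\pi_i),\qquad P'=\kappa'(\mathbf 1+\zeta Q)*\prod_{j\text{ large}}(\mathbf 1+\rho_j\pi_j),\tag{4}$$
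with $\kappa\ge0.99$ and $\kappa'>0$. Put $\xi=\zeta+d$ and $\alpha=\ln(\kappa'/\kappa)$.

Sort the $K$ topics by $u_t$, and cut the list wherever two consecutive values have ratio above $e^\theta$. We call the pieces *clusters* and order them increasingly. A cluster $C$ has $k_C\ge0$ true topics, and its extreme values satisfy $u_C^+\le e^{K\theta}u_C^-$. Define
$$\nu_{C,m}=\sum_{i\in C}\rho_i^m\pi_i^m-\sum_{j\in C}\rho_j^m\pi_j^m .$$

Since $\|P-\mathbf 1\|\le0.02$, we can write $P'=P*(\mathbf 1+\mu)$ with $\|\mu\|\le2d$. Take logarithms in (4), using the absolutely convergent series of $\ln(1+x)$. The resulting identity, which can be checked on the transforms $\hat\nu$, is
$$\sum_C\sum_{m\ge1}\frac{(-1)^{m+1}}m\nu_{C,m}=\alpha\mathbf 1+\zeta Q+\mu',\qquad\|\mu'\|\le\zeta^2+3d.\tag{5}$$
On nonempty sets the right side has norm at most $3\xi$.

*Step 4: every term of (5) is small.* A *$(C,m)$-hybrid* is a hybrid of the distributions $\pi_t^m$, $t\in C$. We claim that
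$$\nu_{C,m}\text{ is a combination of $(C,m)$-hybrids of cost}\lesssim2^{-m}\xi.\tag{6}$$
The difficulty is that a power of one topic can cancel a different power of another. We avoid this by using prime exponents.

Put $M=L^4$ and
$$I(C,m)=[e^{-\theta/4}mu_C^-,\ e^{\theta/4}mu_C^+].$$
On the logarithmic scale these intervals have length at most $2L^{-9}$. Call $m\le M$ *good* for $C$ if $I(C,m)$ is disjoint from $I(C',m')$ whenever $C'\ge C$ and $(C',m')\ne(C,m)$.

An intersection is impossible if $C'=C$, because $|\ln(m'/m)|\ge1/(2M)$. It is also impossible if $C'>C$ and $m'\ge m$, because of the gap between clusters. In particular, $1$ is good. If $C'>C$ and $m'<m$, an intersection implies
$$|\ln(m/m')-\ln(u_{C'}^-/u_C^-)|\le2L^{-9}.$$
Different primes $m\le M$ give different fractions $m/m'$, and the logarithms of these fractions differ by at least $L^{-8}/2$. Each $C'$ therefore spoils at most one prime. There are at least $M/\ln M\ge K+2k$ primes up to $M$. So we can choose a set $E_C$ of $2k_C+1$ good exponents that contains 1. Let
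$$\delta_C=\max_{m\in E_C}\|\nu_{C,m}\|,\qquad\delta=\sum_C\delta_C.$$

For $|S|<K$, apply Lemma 3 to the numbers $4y_i(S)$ and $4y_j(S)$ of the cluster $C$. They are at most 1, and those of the true topics are at least $\exp(-L^{26})$. The power sums in the lemma are $p_m=4^m\hat\nu_{C,m}(S)$. We get $|\hat\nu_{C,m}(S)|\lesssim2^{-m}\delta_C$ for all $m\ge1$. By Lemma 2, there is a number $1\le\Lambda\lesssim1$ such that every $\nu_{C,m}$ is a combination of $(C,m)$-hybrids of cost at most $\Lambda2^{-m}\delta_C$.

Fix $m\in E_C$, and let $\mathcal A$ be the event $\ell(T)\in I(C,m)$. By (C), a $(C,m)$-hybrid gives $\mathcal A$ probability at least $1-2\eta$. A $(C',m')$-hybrid with $C'\ge C$ and $(C',m')\ne(C,m)$ gives it probability at most $2\eta$. For $m'\le2M$ this holds because the intervals are disjoint. For $m'>2M$ it holds because the nonexceptional intensities are at least $2Me^{-\theta/10}u_C^-$.

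Restricting (5) to $\mathcal A$, which does not contain $\emptyset$, bounds $\nu_{C,m}$ on $\mathcal A$. Outside $\mathcal A$ its norm is at most $2\eta\Lambda\delta_C$. Together these give
$$\delta_C\le M\Big(3\xi+\Lambda\sum_{C'<C}\delta_{C'}+4\eta\Lambda\delta\Big).$$
By induction over the clusters, $\delta\le(1+M\Lambda)^K(3\xi+4\eta\Lambda\delta)$. The coefficient of $\delta$ on the right is $\lesssim\eta$, hence below $1/2$. So $\delta\lesssim\xi$, which proves (6). By (5) we also have $|\alpha|\lesssim\xi$.

*Step 5: the small topics are negligible.* We show that $\zeta\le d/\tau$. Suppose instead that $d<\tau\zeta$. Then $\zeta>0$ and $\xi\le2\zeta$.

Every $(C,m)$-hybrid gives probability at most $\eta$ to the event $\ell(T)\le u_0/2$. Evaluate (5) on the nonempty sets in this event, use (6), and divide by $\zeta$. The result is $Q(\ell(T)\le u_0/2)\lesssim\tau$, so
$$Q(\ell(T)>u_0/2)\ge1/2.\tag{7}$$

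For each cluster we have the following identity of formal power series in $z$:
$$\prod_{j\in C}(\mathbf 1+z\rho_j\pi_j)=\prod_{i\in C}(\mathbf 1+z\rho_i\pi_i)*\exp\Big(\sum_{m\ge1}\frac{(-z)^m}m\nu_{C,m}\Big).$$
Let $G'_C$ be the sum of its coefficients of $z^0,\dots,z^{k_C}$. Put
$$G'=\prod_CG'_C,\qquad G=\prod_i(\mathbf 1+\rho_i\pi_i).$$
The omitted coefficients are nonnegative measures. By (4),
$$P=\kappa G,\qquad P'\ge\kappa'(G'+\zeta\,G'*Q).\tag{8}$$

Expand the exponentials using (6). The costs in (6) have a sum $\lesssim\zeta$, which is below 1, and $\|G\|\le2$. Hence $G'-G$ is a combination of cost $\lesssim\zeta$ of products of hybrids. In each product, the exponents $m$ taken from a cluster $C$ add up to at most $k_C$. The terms of $G$ are products of the same kind.

Put $\Omega=\sum_iu_i\le11L^{21}h$. Each such product is a product distribution whose intensities, with at most $kK$ exceptions, are at most
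$$e^{\theta/10}\sum_Ck_Cu_C^+\le e^{(K+1)\theta}\Omega\le\Omega+u_0/8.$$
Let $\mathcal E$ be the event $\ell(T)\ge\Omega+u_0/4$; these are the documents that are too long. By (C), $G(\mathcal E)\le2\eta$ and $|(G-G')(\mathcal E)|\lesssim\eta\zeta$. Also $\kappa'=e^\alpha\kappa\ge1/2$. Now (8) gives
$$\zeta\,(G'*Q)(\mathcal E)\le(e^{-\alpha}-1)G(\mathcal E)+(G-G')(\mathcal E)+2d\lesssim\tau\zeta.$$
Since $\|G-G'\|\lesssim\zeta\lesssim\tau$, we conclude that
$$(G*Q)(\mathcal E)\lesssim\tau.\tag{9}$$

On the other hand, let $Z$ have the distribution $\prod_i\pi_i$, whose intensities are at least $\Omega-u_0/8$. Fix $T$ with $\ell(T)>u_0/2$. Then $T\cup Z\in\mathcal E$ with probability at least $1-\eta$. This is clear if $T\in\mathcal E$. Otherwise the complement $R'$ of $T$ has at least $n/B^{20}$ elements, and (C) gives $\ell_{R'}(Z)>\Omega-u_0/4$ with that probability. By (7),
$$(G*Q)(\mathcal E)\ge\tfrac14\prod_i\rho_i\ge\tfrac14e^{-L^5}.$$
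This contradicts (9). Hence $\zeta\le d/\tau$ and $\xi=O(d)$.

*Step 6: counting the principal topics.* Sum $\hat\nu_{C,m}(\emptyset)$ over the clusters. By (6), the odds of the true topics and of the large topics have the same power sums up to $O(d)$. Pad both lists with zeros to length $L^3$. By Newton's identities, their elementary symmetric functions also agree up to $O(d)$.

The roots of a polynomial depend continuously on its coefficients. So for small $d$, the $k$ greatest odds of large topics are at least $e^{-L^4}/2$. By Step 2 these $k$ topics are principal.

The elementary symmetric function of order $k+1$ vanishes for the true list. The remaining large topics therefore have odds $O(d)$. They are not principal, and omitting them changes the power sums by $O(d)$. No small topic is principal either, since a principal topic has activity at least $\frac14e^{-L^4}(1-e^{-h/8})>\tau$. □

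### 4.2 Balanced models

Conditioning on the absence of $S$ changes the odds to $y_i(S)$. Lemma 4 thus gives access to these numbers, and through them to the attribute probabilities.

We need one more identity. Let $g(R)=\sum_tc_t\prod_{A\in R}x_{tA}$. For distinct attributes $A_1,\dots,A_r\notin R$ and any numbers $z_1,\dots,z_r$,
$$\sum_tc_t\prod_{A\in R}x_{tA}\prod_{l=1}^r(x_{tA_l}-z_l)=\sum_{I\subseteq\{1,\dots,r\}}g(R\cup\{A_l:l\in I\})\prod_{l\notin I}(-z_l).\tag{10}$$
Choosing $z_l=x_{tA_l}$ removes term $t$ from the left side. We then say that $t$ is *eliminated* using $A_l$.

**THEOREM 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal T$ be an $(L,\gamma,W)$-balanced model with $k$ topics and*
$$W\ge L^c\exp(L^c\gamma).$$
*Let $\mathcal T'$ be any topic model for which $d$ is small enough. Then $\mathcal T'$ has a set $J$ of $k$ topics such that all its other topics together have activity $O(d)$, and*
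$$\sum_iy_i(S)^m-\sum_{j\in J}y_j(S)^m=O(d)\qquad(S\subseteq U,\ 1\le m\le k).\tag{11}$$

PROOF. Replace $L$ by $L^{14}$, and then $\gamma$ by the nearest number in $[L^{-26},L]$. The model remains balanced, and these changes affect only the value of $c$. So we may assume that $L\ge10^4$ and that $h=3L\gamma$ lies in $[L^{-25},3L^2]$.

By Lemma 1, divide $V$ into $\lfloor W/(3h)\rfloor$ blocks on each of which every true topic has total intensity in $[2h,5Lh]$. Let $S_0$ be the union of $\lceil L/h\rceil+1$ blocks, and call the other blocks $V_1,\dots,V_n$. For a suitable $c$ we have $n\ge B^{c_1}$.

Call $S\subseteq U$ *near* if $|S\,\triangle\,S_0|<2k$. For a near set $S$, condition both models on $X\cap S=\emptyset$, merge each $V_b\setminus S$ into one attribute, and drop the other attributes. Since $p_0(S)\ge p_0(U)>0$, the resulting distributions are within distance $O(d)$.

The true intensities now lie in $[h,5Lh]$, because $2k\gamma\le h$. Moreover $2L\le v(i,S)\le7L^2+30L^3$, so $e^{-L^4}\le y_i(S)\le e^{-L}$. Lemma 4 applies. It gives a set $J_S$ of exactly $k$ principal topics, for which (11) holds at $S$.

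These sets are all the same. Let $S\subseteq S'$ be near. Passing from $S'$ to $S$ can only increase the conditional probability of a topic and its intensities on the merged attributes. Hence $J_{S'}\subseteq J_S$, and the two sets are equal because both have $k$ elements. For a general near $S$, the set $S\cap S_0$ is also near, and so $J_S=J_{S\cap S_0}=J_{S_0}$. Call this set $J$.

For $j\in J$ and near $S$ we have $e^{-L^4}/4\le y_j(S)\le1/4$. Comparing $S_0$ with $S_0\,\triangle\,\{A\}$ gives $v(j,A)\le L^4$ for all $A$. It follows that $\rho_j$ is also bounded independently of the rival.

Write the left side of (11) as $g(R)$, where $S=S_0\,\triangle\,R$. This function has the form required in (10), with $2k$ terms and bounded numbers $x_{tA}=e^{\pm mv(t,A)}$. We know that $g(R)=O(d)$ for $|R|<2k$. Eliminating all $2k$ terms expresses $g$ on any larger set as a bounded linear combination of its values on proper subsets. Induction on the size of the set proves (11).

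By Newton's identities,
$$\prod_{j\in J}(1+y_j(S))=\prod_i(1+y_i(S))+O(d).$$
Take $S=\emptyset$ and $S=U$. By (1), the topics of $J$ generate nothing with probability $p_0(U)+O(d)$. The whole rival also generates nothing with probability $p_0(U)+O(d)$. Dividing, we see that the other topics have activity $O(d)$. □

For $d=0$ the theorem says that a rival with the true distribution has exactly $k$ topics of positive activity. It also says that the lists $(y_i(S))_i$ and $(y_j(S))_{j\in J}$ agree up to order for every $S$. By (1), these conditions are sufficient as well. The sets with $|S|\le1$ already leave only finitely many possible rivals. A mild further condition leaves just one.

**THEOREM 2.** *Let $\mathcal T$ satisfy the hypotheses of Theorem 1. Suppose also that for any two true topics $i\ne i'$ there are at least $4k$ attributes with $q(i,A)\ne q(i',A)$. If $d$ is small enough, any rival has distinct topics $j(1),\dots,j(k)$ with*
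$$s_{j(i)}=s_i+O(d),\qquad q(j(i),A)=q(i,A)+O(d)\quad(A\in U),$$
*and its other topics together have activity $O(d)$. In particular, up to the order of topics and topics of activity zero, $\mathcal T$ is the only topic model with distribution $P$.*

PROOF. Put $f_{tA}=1-q(t,A)$. By (11) with $m=1$, for all $S$ we have
$$g(S)=\sum_i\rho_i\prod_{A\in S}f_{iA}-\sum_{j\in J}\rho_j\prod_{A\in S}f_{jA}=O(d).$$
We use (10) with $R=\emptyset$. Let $\beta$ be half the smallest nonzero difference $|f_{iA}-f_{i'A}|$ between true topics, or $1/2$ if $k=1$. Say that topics $t$ and $t'$ are *far* on $A$ if $|f_{tA}-f_{t'A}|\ge\beta$.

Fix $i$. Suppose that each of the other $2k-1$ topics were far from $i$ on at least $2k$ attributes. We could then eliminate all of them, using distinct attributes on which they are far from $i$. This would give $\rho_i\beta^{2k-1}=O(d)$, which is false for small $d$. So some $j(i)\in J$ is far from $i$ on fewer than $2k$ attributes.

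By the triangle inequality, $j(i)$ is far from every other true topic on more than $2k$ attributes. Hence $i\mapsto j(i)$ is a bijection. Each of the $2k-2$ topics other than $i$ and $j(i)$ is far from $i$ on more than $2k$ attributes.

Given $A$, eliminate $j(i)$ using $A$. Eliminate those $2k-2$ topics using distinct other attributes on which they are far from $i$. This gives $\rho_i\beta^{2k-2}|f_{iA}-f_{j(i)A}|=O(d)$.

Finally, eliminate only the $2k-2$ topics. We get $\rho_i\Pi-\rho_{j(i)}\Pi'=O(d)$, where $|\Pi|\ge\beta^{2k-2}$ and $\Pi'=\Pi+O(d)$. Since $\rho_{j(i)}$ is bounded, $\rho_{j(i)}=\rho_i+O(d)$. □

For heavy, balanced topics this contains the conjecture of [3], with no assumption on the rival.

**COROLLARY 1.** *Let $\mathcal T$ satisfy the hypotheses of Theorem 1. If it is $\varepsilon$-separable and $(1-2\varepsilon)w(i)\ge4k$ for all $i$, then the conclusions of Theorem 2 hold.*

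PROOF. Take two topics with $w(i)\ge w(i')$. Then $\sum_{A\in U_i}(q(i,A)-q(i',A))\ge(1-2\varepsilon)w(i)\ge4k$, and each term is at most 1. □

### 4.3 Estimation

Because the bounds do not depend on the size of the rival, the number of topics need not be selected before fitting.

**COROLLARY 2.** *Fix a model $\mathcal T$ satisfying the hypotheses of Theorem 2, and draw $N$ independent documents from it. Let $\mathcal T_N$ be any topic model whose likelihood on the sample is at least that of $\mathcal T$. As $N\to\infty$, some $k$ topics of $\mathcal T_N$ have parameters within $O_P(N^{-1/2})$ of the true ones. All its other topics together have activity $O_P(N^{-1/2})$.*

PROOF. Let $P_N$ be the empirical distribution and $P'$ the distribution of $\mathcal T_N$. By assumption,
$$\mathrm{KL}(P_N\|P')\le\mathrm{KL}(P_N\|P)\le\chi^2(P_N\|P).$$
The last quantity has expectation at most $2^{|U|}/N$. Pinsker's inequality gives $d=O_P(N^{-1/2})$, and Theorem 2 applies. □

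This is an asymptotic statement, and its constants can be very large.

## 5. NONIDENTIFIABLE MODELS

We now show that assumptions of the kind used above are needed.

First, Theorem 2 fails without some condition on distinctness. Take two topics with odds $0.2$ and $0.3$ that agree on all attributes other than $A$. The choices $(1/2,1/2)$ and $(3/4,1/3)$ for $(1-q(1,A),1-q(2,A))$ give the same unordered pair $\{y_1(S),y_2(S)\}$ for every $S$. They therefore give the same distribution, however heavy the topics are.

The other examples use the following construction. For a model with all odds below 1, put $\lambda_{\mathcal T}=\sum_i\ln(\mathbf 1+\rho_i\pi_i)$.

**LEMMA 5.** *Let $\mathcal T$ and $\mathcal T''$ be models on $n$ attributes with odds below 1. If $\lambda_{\mathcal T}(T)>\lambda_{\mathcal T''}(T)$ for all $T\ne\emptyset$, then $2^n-1$ topics of positive activity can be added to $\mathcal T''$ so that it has the distribution of $\mathcal T$.*

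PROOF. By (1), $\ln p_0(S)=-\sum_{T\cap S\ne\emptyset}\lambda_{\mathcal T}(T)$, and similarly for $\mathcal T''$. For each $T\ne\emptyset$, add a topic that generates exactly $T$ when it is on, and that is off with probability $\exp(\lambda_{\mathcal T''}(T)-\lambda_{\mathcal T}(T))$. The two models now have the same $p_0$. □

Consider a single topic on $n\ge2$ attributes, with all attribute probabilities in $(0,1)$ and odds $0<\rho\le2^{-n-1}$. We have $\pi^m(T)\le m^n\pi(T)$ and $\sum_{m\ge2}\rho^{m-1}m^{n-1}\le1/3$. So $\lambda_{\mathcal T}(T)>0$ for all $T$, and Lemma 5 applies with $\mathcal T''$ empty. Thus even a 0-separable model is not identifiable among all models if its topic is too small relative to its rarity.

The last example shows that the factor $\exp(L^c\gamma)$ in Theorem 1 is needed, apart from the value of $c$.

**THEOREM 3.** *Let $k\ge1$, $\gamma>0$ and $1\le n\le e^{k\gamma}/2$. Let $\mathcal T_0$ have $k$ topics on $n$ attributes, with all intensities equal to $\gamma$ and with distinct positive odds whose sum is below $1/3$. Then every $k$-topic model close enough to $\mathcal T_0$ has the same distribution as a model with $k+2^n-1$ topics of positive activity.*

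PROOF. The polynomial $F(x)=\prod_i(1+\rho_ix)$ has simple negative roots. For small $z>0$ we can therefore write $F(x)-zx^k=\prod_i(1+\rho_i(z)x)$ with $0<\rho_i(z)<1$. Let $\mathcal T_z$ have these odds and the intensities of $\mathcal T_0$. All topics have the same distribution $\pi$ when they are on.

Write $1/F(x)=\sum_{r\ge0}b_rx^r$. Then $b_0=1$ and $\sum_{r\ge1}|b_r|=\prod_i(1-\rho_i)^{-1}-1<1/2$. The derivative of $\lambda_{\mathcal T_0}-\lambda_{\mathcal T_z}$ at $z=0$ is $\sum_{r\ge0}b_r\pi^{k+r}$.

We have $\pi^m(T)=(1-e^{-m\gamma})^{|T|}e^{-m\gamma(n-|T|)}$, and so
$$\pi^{k+r}(T)\le(1-e^{-k\gamma})^{-n}\pi^k(T)\le2\pi^k(T).$$
The derivative is therefore positive at every $T$. Fix a small $z$ with $\lambda_{\mathcal T_0}(T)>\lambda_{\mathcal T_z}(T)$ for all $T$. These inequalities persist when $\mathcal T_0$ is perturbed, and Lemma 5 applies. □

For example, take $\rho_i=i/(4k^2)$ and $n=\lfloor e^{k\gamma}/2\rfloor\ge4k$, and lower the intensities slightly so that any two topics differ on every attribute. The model is balanced with $L=\max(k,\lceil\gamma\rceil,5)$ and $W$ close to $n\gamma$. Yet its distribution does not determine the number of topics.

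## 6. RELATED WORK

The model and the conjecture come from Bingham, Mannila and Seppänen [3], who analyzed simple algorithms for disjoint and nearly disjoint topics. Their point of comparison was the nonidentifiability of Bernoulli mixtures, shown by Gyllenberg et al. [10].

For mixtures with a given number $r$ of components, Allman et al. [1] proved generic identifiability. Tahmasebi et al. [18] showed that $2r-1$ attributes that each distinguish all components suffice. A $k$-topic model is a mixture with $r=2^k$. These results do not apply to rivals of unbounded size.

Kearns and Mansour [14] studied restricted classes of noisy-OR networks with equal topic probabilities, and gave two different networks with the same distribution. Halpern and Sontag [11] estimate the parameters when the graph is known, and Jernite et al. [12] find the graph when topics can be isolated by quartets of attributes. Arora et al. [2] approximately recover random networks with rare topics in polynomial time. These works give algorithms, which we do not, but they do not compare the true model with all other topic models.

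Gordon et al. [7] proved generic local identifiability for a given number of hidden variables from linearly many exchangeable attributes. Lin and Xu [15] characterized identifiability of the graph in Boolean factor models, again with a given number of factors. Theorems 1 and 2 are global, hold for every model satisfying the stated conditions, and leave the rival unrestricted. We know of no earlier result of this kind for noisy, overlapping topics.

Rivals of unbounded size do occur in practice. Wood et al. [19] fit noisy-OR models with an unbounded number of causes. Buhai et al. [4] found experimentally that fitting too many topics helps recovery, and that the surplus topics tend to be negligible or duplicates. Corollary 2 shows that, under our assumptions and with enough data, a fit as likely as the true model has only negligible surplus.

Several ingredients of the proofs are known. Expanding the logarithm of absence probabilities in powers of the topics appears in [2]. Elimination as in (10) is standard for mixtures of product distributions [5, 8], and Lemma 2 is a form of it that keeps track of where the mass lies. Lemma 3 is a quantitative case of uniqueness in the moment problem for Chebyshev systems [13]. Step 5 follows the idea behind the classical fact that a bounded random variable has no Poisson component [16]. In our setting every document can have positive probability, so estimate (6) has to take the place of bounded support. The added topics in Lemma 5 form a Poisson union of sets, as studied in [6].

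## 7. CONCLUSIONS

We have shown that the distribution of a balanced model with heavy topics determines the number of topics among all topic models. If any two topics differ on $4k$ attributes, it also determines their parameters, with error linear in the error of the distribution. Bernoulli mixtures have no such property. The weight required is polynomial for sparse data and can be exponential for dense data.

Several questions remain. The constant $c$ from our proof is large, and we do not know whether the weights must be comparable. Our true models have no background noise, although the rivals may have it, and our theorems do not cover light topics. For $\varepsilon$-separable models, a weight much smaller than a power of $k$ may be enough to exclude rivals of any size.
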